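\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\I}{\emph{I}\xspace}
\newcommand{\Me}{\emph{Me}\xspace}
\newcommand{\My}{\emph{My}\xspace}
\newcommand{\You}{\emph{You}\xspace}
\newcommand{\Your}{\emph{Your}\xspace}
\newcommand{\PNL}{\textbf{PNL}\xspace}
\newcommand{\DS}{\mathbf{DS}}
\newcommand{\DG}{\mathbf{DG}}
\newcommand{\cc}{\mathbf{cc}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\den}{\mathsf{d}}
\newcommand{\ag}{\mathsf{a}}
\newcommand{\bg}{\mathsf{b}}
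\newcommand{\seq}{\Rightarrow}
\newcommand{\dv}{\mathbin{\textstyle\bigvee}}
\newcommand{\rl}[3]{\dfrac{#2}{#3}\,{\scriptstyle #1}}

\title{Games and Sequents for Group Polarization:\\
From One Lemma to Two Completeness Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The modal logic PNL describes networks of agents who agree or disagree, and is
used to reason about group polarization. Freiman, Olarte, Pimentel and
Ferm\"uller characterized its valid formulas, over all models and over the
collectively connected ones, by a provability game and by a cut-free sequent
calculus. We give a short, self-contained proof of both characterizations for
the language without dynamic modalities. The two completeness theorems are read
off a single lemma in the style of Hintikka and Smullyan. No determinacy
theorem, substitution lemma or permutation of rules is needed, and the
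admissibility of cut is a corollary. One point in the original definitions needs
repair: both halves of an assumed diamond must be available for the same
witness. We therefore include in the calculus the joint left diamond rule that
the original paper asserts to be admissible, and allow the corresponding
duplication in the game. We show that completeness fails otherwise.
\end{abstract}

\section{Introduction}\label{sec:intro}

A polarized group falls into camps whose members agree with each other and
disagree with everyone else. The logic \PNL of positive and negative
relations~\cite{XA20,PSA21} describes such situations by means of two disjoint
symmetric relations between agents, each with its own modality. A network is
\emph{collectively connected} when any two agents are related in one of the two
ways.

Our starting point is the work of Freiman, Olarte, Pimentel and
Ferm\"uller~\cite{FOPF24}, which applies to \PNL a method for lifting semantic
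games to calculi~\cite{Fre21,Fre24}; see also the survey~\cite{POLFF25}. Its main
result is that three properties of a sequent coincide: it is valid, the player
\I has a winning strategy in a \emph{disjunctive game} $\DG$, and it is provable
in a cut-free system $\DS$. The same holds for the collectively connected
variants $\DG^\cc$ and $\DS^\cc$.

The argument in~\cite{FOPF24} passes from validity to strategies, and then from
strategies to derivations. The first step uses the Gale--Stewart theorem and two
countermodel constructions. For the second, strategies must be made finitely
branching, which takes three lemmas on substitutions of nominals. Derivations
must also be put in a normal form, by permutation of rules and admissibility of
weakening. Cut-admissibility is obtained separately from the general theory of
focusing~\cite{MMPV22}. The recent calculus of Joinet and Olarte for signed
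frames~\cite{JO26} also relies on that kind of general result.

Our approach is never to compare strategies with derivations. After recalling
the semantics (Section~\ref{sec:pnl}), we list seven kinds of \emph{questions},
each with a set of possible \emph{answers}. If a sequent is valid and every
question is asked infinitely often, then any choice of answers produces an
atomic clash (Lemma~\ref{lem:main}). For the game, \I ask the questions, \You
answer, and the clash is \My victory (Section~\ref{sec:game}). For the calculus,
an unprovable sequent always has an answer that keeps it unprovable, so it never
reaches a clash and is not valid (Section~\ref{sec:proofs}). Since the lemma
covers all answers, it covers those with fresh nominals, and nothing has to be
renamed. Soundness is likewise proved from one lemma for both systems.

The tools are classical. Lemma~\ref{lem:main} is a Hintikka-set
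argument~\cite{Hin55}, and using one such argument for several proof methods is
the idea of Smullyan's unifying principle~\cite{Smu63}. Direct countermodel
proofs for labeled calculi are given by Negri~\cite{Neg14}, and the link between
backtracking strategies and cut-free proofs is studied by Coquand~\cite{Coq95}.
A fair enumeration of moves and a countermodel made of nominals already occur
in~\cite{FOPF24}. What we add is a choice of questions that fits the game and
the calculus at once, together with a single countermodel for both classes of
frames. Unlike the usual proof-search argument, ours builds no search tree and
does not saturate under the relational rules.

One correction is necessary. The system displayed in~\cite{FOPF24} has two left
rules for a diamond, each with its own fresh nominal. The appendix of that paper
asserts that the usual joint rule follows by contraction. It does not: with the
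two separate rules, even $i:\Diamond^+p\seq i:\Diamond^+p$ is unprovable
(Section~\ref{sec:diamond}). We take the joint rule as primitive, and we let \Me
duplicate the matching position of the game. With these conventions we prove
Theorems~1--4 of~\cite{FOPF24} in full, for both classes of models. The dynamic
extension in Section~5 of that paper is not treated here.

\section{PNL and its Semantic Game}\label{sec:pnl}

In this section we recall from~\cite{FOPF24} the logic, its semantic game, and
the moves from which the disjunctive game is built.

\subsection{Kripke semantics}

Fix a countable set of variables $p,q,\ldots$ and a countably infinite set $N$
of \emph{nominals} $i,j,\ldots$. Formulas are given by
\[
\phi ::= p\mid R^+(i,j)\mid R^-(i,j)\mid\neg\phi\mid\phi\wedge\phi\mid
\phi\vee\phi\mid\Diamond^+\phi\mid\Diamond^-\phi\mid[A]\phi .
\]
Those of the first three forms are \emph{elementary}. The \emph{size} of a
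formula is its number of connectives and modalities. Within one rule or clause,
$\pm$ stands for the same sign throughout.

A \emph{model} $\M=\langle\A,\R^+,\R^-,\V,\den\rangle$ consists of a nonempty
set $\A$ of agents, disjoint symmetric relations $\R^+,\R^-$ on $\A$ with $\R^+$
reflexive, a valuation $\V(p)\subseteq\A$, and a denotation function
$\den:N\to\A$. Note that $\R^-$ is irreflexive. The model is \emph{named} if
$\den$ is onto, and \emph{collectively connected} if $\R^+\cup\R^-=\A\times\A$.
The Boolean connectives are classical, and
\[
\begin{array}{lcl}
\M,\ag\Vdash p &\text{iff}& \ag\in\V(p),\\
\M,\ag\Vdash R^\pm(i,j) &\text{iff}& (\den(i),\den(j))\in\R^\pm,\\
\M,\ag\Vdash\Diamond^\pm\phi &\text{iff}& \M,\bg\Vdash\phi
   \text{ for some $\bg$ with }(\ag,\bg)\in\R^\pm,\\
\M,\ag\Vdash[A]\phi &\text{iff}& \M,\bg\Vdash\phi\text{ for all }\bg\in\A .
\end{array}
\]
A formula is \emph{valid} if it is true at every agent of every model.

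We treat two logics together. In the \emph{$\cc$ case}, ``model'' always means
``collectively connected model'', and $\DG$, $\DS$ stand for $\DG^\cc$,
$\DS^\cc$. Every result below is asserted in both cases.

\subsection{Semantic game}

The semantic game over $\M$ has two players, \Me and \You, and positions
$\bQ,\ag:\phi$ with $\bQ\in\{\bP,\bO\}$. If $\bQ=\bP$, \I am the proponent and
\You are the opponent; if $\bQ=\bO$, the roles are reversed. At $\vee$ the
proponent picks a disjunct, and at $\wedge$ the opponent picks a conjunct. At
$\neg$ the negation is removed and the roles are exchanged; this counts as \My
move. At $\Diamond^\pm$ the proponent picks an $\R^\pm$-successor, and loses if
there is none. At $[A]$ the opponent picks an agent. At an elementary formula
the proponent wins iff it is true.

A position $\bP,\ag:\phi$ \emph{holds} in $\M$ if $\M,\ag\Vdash\phi$, and
$\bO,\ag:\phi$ \emph{holds} if $\M,\ag\nVdash\phi$. A \emph{game state} is an
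expression $g=\bQ,i:\phi$ with $i\in N$. In $\M$ it stands for the position
$\bQ,\den(i):\phi$, and $\mathbf G_\M(g)$ is the game starting there. A game
state is elementary if its formula is, and has the size of its formula. The
label of a relational atom is irrelevant, so we drop it and write
$\bQ:R^\pm(i,j)$.

\begin{lemma}\label{lem:sem}
\I have a winning strategy in $\mathbf G_\M(g)$ if $g$ holds in $\M$, and \You
have one otherwise.
\end{lemma}
\begin{proof}
An elementary position holds iff \I win there. By the truth clauses, a position
where \I move holds iff some next position does, and a position where \You move
holds iff all next positions do. Now use induction on size.
\end{proof}

To play without a model, the players choose nominals in place of agents. Each
non-elementary game state then has the following \emph{children}, where
$\overline{\bQ}$ is the role opposite to $\bQ$:
\[
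\begin{array}{lll}
\text{state}&\text{children}&\text{player to move}\\\hline
\bQ,i:\neg\phi&\overline{\bQ},i:\phi&\text{\Me}\\
\bQ,i:\phi_1\vee\phi_2&\bQ,i:\phi_k\quad(k=1,2)&\text{proponent}\\
\bQ,i:\phi_1\wedge\phi_2&\bQ,i:\phi_k\quad(k=1,2)&\text{opponent}\\
\bQ,i:\Diamond^\pm\phi&\bQ,j:R^\pm(i,j)\wedge\phi\quad(j\in N)&\text{proponent}\\
\bQ,i:[A]\phi&\bQ,j:\phi\quad(j\in N)&\text{opponent}
\end{array}
\]
In~\cite{FOPF24} a diamond is described by two consecutive choices, and the
position between them is left unnamed. Here it is the game state
$\bQ,j:R^\pm(i,j)\wedge\phi$. Section~\ref{sec:diamond} shows that, for
$\bQ=\bO$, it has to count as a game state.

\section{The Disjunctive Game}\label{sec:game}

In this section we prove that the disjunctive game is adequate. The lemmas used
for this do not depend on the game's scheduling or winning rules, and they will
serve again for the calculus.

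\subsection{Playing without a model}

A \emph{disjunctive state} $D$ is a finite multiset of game states, and $\dv$
denotes multiset sum. It \emph{holds} in $\M$ if one of its members does;
otherwise $\M$ \emph{refutes} it. It is \emph{valid} if it holds in every model,
and \emph{refutable} otherwise. The multiset of its elementary members is
$D^{el}$.

\begin{definition}[Disjunctive game~\cite{FOPF24}]
The game $\DG(D)$ starts at $D$. At a disjunctive state $E$, \I win if $E^{el}$
is valid. Failing that, \You win if $E=E^{el}$. In the remaining case \I select a
non-elementary $g\in E$ and do one of two things:
\begin{itemize}
\item \I \emph{duplicate} $g$, and the game continues at $E\dv g$;
\item \I \emph{schedule} $g$, and the player to move at $g$ replaces this copy
of $g$ by a child.
\end{itemize}
Infinite runs are won by \You.
\end{definition}

\begin{theorem}\label{thm:game}
For every disjunctive state $D$, the following are equivalent.
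\begin{enumerate}
\item[(a)] \I have a winning strategy in $\DG(D)$.
\item[(b)] For every model $\M$, \I have a winning strategy in $\mathbf G_\M(g)$
for some $g\in D$.
\item[(c)] The same as (b), for named models only.
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:sem}, (b) says that $D$ is valid, and (c) says that $D$ holds
in all named models. Clearly (b) implies (c). Proposition~\ref{prop:gsound}
shows that (a) implies (b), and Proposition~\ref{prop:gcomplete} that (c)
implies (a).

\subsection{Keeping a countermodel}

\begin{lemma}\label{lem:keep}
Let $D\dv g$ be refutable, with $g$ non-elementary. If \I move at $g$, then
$D\dv h$ is refutable for every child $h$ of $g$. If \You move at $g$, then
$D\dv h$ is refutable for some child $h$. When \Your move is the choice of a
nominal, any $j$ not occurring in $D\dv g$ will do.
\end{lemma}
\begin{proof}
Let $\M$ refute $D\dv g$. For the Boolean connectives, and when \I choose a
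nominal, the truth clauses show that the same $\M$ works. If $g=\bP,i:[A]\phi$,
then $\phi$ is false at some agent $\bg$. If $g=\bO,i:\Diamond^\pm\phi$, then
$\phi$ is true at some $\R^\pm$-successor $\bg$ of $\den(i)$. In both cases
redefine $\den(j)=\bg$. As $j$ does not occur in $D\dv g$, the new model refutes
$D$ and the child given by $j$.
\end{proof}

\begin{proposition}\label{prop:gsound}
If $D$ is refutable, \You have a winning strategy in $\DG(D)$.
\end{proposition}
\begin{proof}
Duplication preserves refutability. So, by Lemma~\ref{lem:keep}, \You can keep
the current state $E$ refutable throughout. Then $E^{el}$ is never valid.
\end{proof}

\subsection{Questions and answers}

\begin{definition}
A \emph{question} has a \emph{subject}, which is a non-elementary game state,
and a set of \emph{answers}, which are disjunctive states. The questions are
those of Figure~\ref{fig:questions}.
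\end{definition}

\begin{figure}[ht]
\centering\small
$\renewcommand{\arraystretch}{1.25}
\begin{array}{clll}
&\text{subject}&\text{questions}&\text{answers to each question}\\\hline
1&\bQ,i:\neg\phi&\text{one}&\overline{\bQ},i:\phi\\
2&\bP,i:\phi_1\vee\phi_2\ \text{ or }\ \bO,i:\phi_1\wedge\phi_2
 &\text{one for each }k\in\{1,2\}&\bQ,i:\phi_k\\
3&\bP,i:\phi_1\wedge\phi_2\ \text{ or }\ \bO,i:\phi_1\vee\phi_2
 &\text{one}&\bQ,i:\phi_1\ \text{ and }\ \bQ,i:\phi_2\\
4&\bO,i:[A]\phi&\text{one for each }j\in N&\bO,j:\phi\\
5&\bP,i:[A]\phi&\text{one}&\bP,j:\phi\quad(j\in N)\\
6&\bP,i:\Diamond^\pm\phi&\text{one for each }j\in N
 &\bP:R^\pm(i,j)\ \text{ and }\ \bP,j:\phi\\
7&\bO,i:\Diamond^\pm\phi&\text{one}
 &\bO:R^\pm(i,j)\dv\bO,j:\phi\quad(j\in N)
\end{array}$
\caption{Questions and answers. In rows 2 and 3, $\bQ$ is the role in the
subject. In row 6 we require $j\neq i$ when the modality is $\Diamond^-$.}
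\label{fig:questions}
\end{figure}

Every member of an answer is smaller than the subject. Moreover:
\begin{itemize}
\item[$(\ast)$] If a non-elementary $g$ holds in a named model, then $g$ is the
subject of a question all of whose answers hold in that model.
\end{itemize}
Indeed, in rows 1, 3, 5 and 7 this is the truth clause for $g$. In row 2 take
$k$ such that $\bQ,i:\phi_k$ holds. In rows 4 and 6 take for $j$ a name of the
witnessing agent; for $\Diamond^-$ we have $j\neq i$ because $\R^-$ is
irreflexive.

Next we describe the situations in which questioning may stop. Each occurrence
of $R^\pm\{i,j\}$ below stands for either $R^\pm(i,j)$ or $R^\pm(j,i)$.

\begin{definition}
A \emph{clash} is a disjunctive state of one of the following forms:
\begin{enumerate}
\item[(C1)] $\bO,i:p\dv\bP,i:p$, \ or \ $\bO:R^\pm\{i,j\}\dv\bP:R^\pm\{i,j\}$;
\item[(C2)] $\bP:R^+(i,i)$, \ or \ $\bO:R^-(i,i)$;
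\item[(C3)] $\bO:R^+\{i,j\}\dv\bO:R^-\{i,j\}$;
\item[(C4)] in the $\cc$ case only, $\bP:R^+\{i,j\}\dv\bP:R^-\{i,j\}$.
\end{enumerate}
\end{definition}

By the definition of a model, every clash is valid. The following converse
covers both classes of models: relate each pair positively if possible, and
failing that, negatively if possible.

\begin{lemma}\label{lem:model}
If a set $H$ of game states contains no clash, then there is a named model in
which no elementary member of $H$ holds.
\end{lemma}
\begin{proof}
Let $\A=N$, let $\den$ be the identity, and let $i\in\V(p)$ iff $\bO,i:p$ is in
$H$. Write $\bQ^\pm_{ij}$ for the statement that $\bQ:R^\pm(i,j)$ or
$\bQ:R^\pm(j,i)$ is in $H$. Define
\[
i\,\R^+j\iff\text{neither }\bP^+_{ij}\text{ nor }\bO^-_{ij},
\qquad
i\,\R^-j\iff\text{neither }i\,\R^+j\text{ nor }\bP^-_{ij}.
\]
These relations are symmetric and disjoint, and $\R^+$ is reflexive by (C2). In
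the $\cc$ case, an unrelated pair would satisfy $\bP^-_{ij}$ together with
$\bP^+_{ij}$ or $\bO^-_{ij}$, contrary to (C4) or (C1). So we have a named
model.

Members of $H$ of the forms $\bO,i:p$ and $\bP:R^\pm(i,j)$ fail by definition,
and those of the form $\bP,i:p$ fail by (C1). If $\bO^+_{ij}$, then (C1) and
(C3) exclude $\bP^+_{ij}$ and $\bO^-_{ij}$, so $i\,\R^+j$. If $\bO^-_{ij}$, then
$i\,\R^+j$ is false and (C1) excludes $\bP^-_{ij}$, so $i\,\R^-j$. Hence the
members $\bO:R^\pm(i,j)$ fail too.
\end{proof}

There are countably many questions. Fix a sequence $q_0,q_1,\ldots$ in which
each occurs infinitely often. An \emph{interrogation} of $D$ is a sequence
$D=D_0,D_1,\ldots$ with the following property. If the subject of $q_n$ is in
$D_n$, then $D_{n+1}=D_n\dv a$ for some answer $a$ to $q_n$; otherwise
$D_{n+1}=D_n$.

\begin{lemma}\label{lem:main}
If $D$ holds in all named models, then in every interrogation of $D$ some $D_n$
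contains a clash.
\end{lemma}
\begin{proof}
Suppose not. The $D_n$ increase and clashes are finite, so the set $H$ of all
members of the $D_n$ contains no clash. Let $\M$ be the model given by
Lemma~\ref{lem:model}. Since $D$ holds in $\M$, some member of $H$ does. Take
such a member $g$ of least size. It is not elementary, so by $(\ast)$ it is the
subject of a question all of whose answers hold in $\M$. This question is asked
after $g$ has appeared, and therefore $H$ contains one of its answers. A member
of that answer holds in $\M$ and is smaller than $g$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:gcomplete}
If $D$ holds in all named models, \I have a winning strategy in $\DG(D)$.
\end{proposition}
\begin{proof}
Suppose that the subject $g$ of a question is in the current state $E$. Unless
\I win on the way, \I can force the game to $E\dv a$ for some answer $a$, as
follows. \I duplicate $g$ and schedule the copy, choosing the prescribed $k$ or
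$j$ in rows 2, 4 and 6. In rows 1--5 nothing more is needed. In row 6, \I then
schedule $\bP,j:R^\pm(i,j)\wedge\phi$ and \You pick a conjunct. In row 7, once
\You have chosen $j$, \I duplicate $\bO,j:R^\pm(i,j)\wedge\phi$ and take the
first conjunct in one copy and the second in the other. Since $g$ remains
present, \You cannot win in the meantime.

\My strategy is to ask $q_0,q_1,\ldots$ in this way, skipping questions whose
subject is absent. A run that \I do not win would yield an interrogation of $D$
(the constant one, if $D=D^{el}$). By Lemma~\ref{lem:main} the run would reach a
state containing a clash. But \I win at such a state, since clashes are
elementary and valid.
\end{proof}

This completes the proof of Theorem~\ref{thm:game}.

\section{From Questions to Proofs}\label{sec:proofs}

In this section we apply Lemmas~\ref{lem:keep} and~\ref{lem:main} to the
calculus, and then explain why its left diamond rule had to be changed.

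\subsection{The proof system}

A \emph{sequent} $\Gamma\seq\Delta$ is a pair of finite multisets of labeled
formulas $i:\phi$, with labels on relational atoms dropped. We identify it with
the disjunctive state that gives role $\bO$ to the members of $\Gamma$ and role
$\bP$ to those of $\Delta$. Thus it is valid iff, in every model, some member of
$\Gamma$ is false or some member of $\Delta$ is true.

Figure~\ref{fig:ds} shows the system $\DS$. It is the system of~\cite{FOPF24},
except that the joint rule $L'_{\Diamond^\pm}$, taken from the appendix of that
paper, stands in place of the two \emph{split rules}
\[
\rl{(L_{\Diamond^\pm})_1}{\Gamma,R^\pm(i,j)\seq\Delta}
   {\Gamma,i:\Diamond^\pm\phi\seq\Delta}
\qquad
\rl{(L_{\Diamond^\pm})_2}{\Gamma,j:\phi\seq\Delta}
   {\Gamma,i:\Diamond^\pm\phi\seq\Delta}
\qquad(j\text{ fresh}).
\]
Here \emph{fresh} means not occurring in the conclusion. The proofs below work
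whether or not the split rules are kept alongside the joint rule.

\begin{figure}[ht]
\small
\centerline{\textsc{Axiom and structural rules}}
\[
\rl{init}{}{\Gamma,e\seq\Delta,e}\qquad
\rl{L_c}{\Gamma,i:\phi,i:\phi\seq\Delta}{\Gamma,i:\phi\seq\Delta}\qquad
\rl{R_c}{\Gamma\seq\Delta,i:\phi,i:\phi}{\Gamma\seq\Delta,i:\phi}
\]
\centerline{\textsc{Logical rules}}
\begin{gather*}
\rl{L_\neg}{\Gamma\seq\Delta,i:\phi}{\Gamma,i:\neg\phi\seq\Delta}\qquad
\rl{R_\neg}{\Gamma,i:\phi\seq\Delta}{\Gamma\seq\Delta,i:\neg\phi}\\[1ex]
\rl{L_\wedge^k}{\Gamma,i:\phi_k\seq\Delta}
   {\Gamma,i:\phi_1\wedge\phi_2\seq\Delta}\qquad
\rl{R_\wedge}{\Gamma\seq\Delta,i:\phi_1\quad\Gamma\seq\Delta,i:\phi_2}
   {\Gamma\seq\Delta,i:\phi_1\wedge\phi_2}\\[1ex]
\rl{L_\vee}{\Gamma,i:\phi_1\seq\Delta\quad\Gamma,i:\phi_2\seq\Delta}
   {\Gamma,i:\phi_1\vee\phi_2\seq\Delta}\qquad
\rl{R_\vee^k}{\Gamma\seq\Delta,i:\phi_k}
   {\Gamma\seq\Delta,i:\phi_1\vee\phi_2}\\[1ex]
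\rl{L_{[A]}}{\Gamma,j:\phi\seq\Delta}{\Gamma,i:[A]\phi\seq\Delta}\qquad
\rl{R_{[A]}}{\Gamma\seq\Delta,j:\phi}{\Gamma\seq\Delta,i:[A]\phi}\\[1ex]
\rl{L'_{\Diamond^\pm}}{\Gamma,R^\pm(i,j),j:\phi\seq\Delta}
   {\Gamma,i:\Diamond^\pm\phi\seq\Delta}\qquad
\rl{R_{\Diamond^\pm}}{\Gamma\seq\Delta,R^\pm(i,j)\quad\Gamma\seq\Delta,j:\phi}
   {\Gamma\seq\Delta,i:\Diamond^\pm\phi}
\end{gather*}
\centerline{\textsc{Relational rules}}
\begin{gather*}
\rl{sym}{\Gamma\seq\Delta,R^\pm(j,i)}{\Gamma\seq\Delta,R^\pm(i,j)}\qquad
\rl{ref+}{}{\Gamma\seq\Delta,R^+(i,i)}\qquad
\rl{ref-}{}{\Gamma,R^-(i,i)\seq\Delta}\\[1ex]
\rl{no}{\Gamma\seq\Delta,R^+(i,j)\quad\Gamma\seq\Delta,R^-(i,j)}
   {\Gamma\seq\Delta}\qquad
\rl{cc}{}{\Gamma\seq\Delta,R^+(i,j),R^-(i,j)}
\end{gather*}
\caption{The system $\DS$. In $init$, $e$ is elementary. In $R_{[A]}$ and
$L'_{\Diamond^\pm}$, $j$ is fresh. In $R_{\Diamond^-}$, $j\neq i$. The rule $cc$
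belongs to $\DS^\cc$ only.}
\label{fig:ds}
\end{figure}

\subsection{Adequacy and cut-admissibility}

\begin{theorem}\label{thm:calculus}
For every sequent $D$, the following are equivalent: $D$ is provable in the
system $\DS$ of Figure~\ref{fig:ds}; $D$ is valid; \I have a winning strategy in
$\DG(D)$.
\end{theorem}

The last two conditions are equivalent by Theorem~\ref{thm:game}. The next two
propositions relate the first two.

\begin{proposition}\label{prop:sound}
Every provable sequent is valid.
\end{proposition}
\begin{proof}
It suffices to show that a rule with a refutable conclusion has a refutable
premise. The conclusions of $init$, $ref\pm$ and $cc$ contain clashes, so they
are not refutable. For contraction the claim is clear. For $sym$ it follows from
symmetry, and for $no$ from the disjointness of $\R^+$ and $\R^-$.

For the logical rules it follows from Lemma~\ref{lem:keep}. Read upwards, a rule
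for $\neg$, $\wedge$, $\vee$ or $[A]$ is one move. Its premises cover all of
\Your options, except that a nominal chosen by \You is fresh. The rule
$R_{\Diamond^\pm}$ is \My choice of $j$ followed by \Your choice of a conjunct.
The rule $L'_{\Diamond^\pm}$ is \Your choice of a fresh $j$, a duplication, and
two moves by \Me. A split rule is \Your choice of a fresh $j$ and one move by
\Me.
\end{proof}

\begin{proposition}\label{prop:complete}
Every valid sequent is provable.
\end{proposition}
\begin{proof}
A sequent containing a clash is provable. For (C1) and (C4) use $init$ and $cc$,
together with $sym$ where needed. For (C2) use $ref\pm$. For (C3) apply $no$ to
the pair $i,j$; both premises then contain a clash (C1).

Now let the subject $g$ of a question be in $E$, and suppose that $E\dv a$ is
provable for every answer $a$. Compare Figures~\ref{fig:questions}
and~\ref{fig:ds}: these sequents include all the premises of a logical rule with
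conclusion $E\dv g$. In rows 5 and 7, use the answer given by a nominal $j$ not
occurring in $E$. So $E\dv g$ is provable, and contraction gives $E$.

Hence, if $E$ is unprovable, every question with subject in $E$ has an answer
$a$ such that $E\dv a$ is unprovable. An unprovable $D$ therefore has an
interrogation consisting of unprovable sequents. None of them contains a clash,
so $D$ is not valid, by Lemma~\ref{lem:main}.
\end{proof}

\begin{corollary}
Let $i$ be a nominal not occurring in $\phi$. Then $\phi$ is valid iff
${}\seq i:\phi$ is provable in $\DS$ iff \I have a winning strategy in
$\DG(\bP,i:[A]\phi)$.
\end{corollary}
\begin{proof}
The states $\bP,i:\phi$ and $\bP,i:[A]\phi$ are valid exactly when $\phi$ is;
for the first, note that $i$ may denote any agent. Apply
Theorem~\ref{thm:calculus}.
\end{proof}

\begin{corollary}
Weakening and the following cut rule are admissible in $\DS$:
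\[
\rl{cut}{\Gamma\seq\Delta,i:\phi\qquad\Gamma,i:\phi\seq\Delta}{\Gamma\seq\Delta}
\]
\end{corollary}
\begin{proof}
Weakening preserves validity. So does cut, since $\bP,i:\phi$ and $\bO,i:\phi$
cannot hold in the same model. Apply Theorem~\ref{thm:calculus}.
\end{proof}

\subsection{Why the witness must be shared}\label{sec:diamond}

This subsection is not needed for the theorems above. It justifies our two
conventions on diamonds.

\begin{example}
Let $S$ be the valid sequent $i:\Diamond^+p\seq i:\Diamond^+p$. \I first ask
about the left formula, and \You add $R^+(i,j)$ and $j:p$ on the left, for some
$j$. Then \I ask about the right formula with this $j$. Either answer produces a
clash (C1). It matters that both atoms on the left mention the same $j$.
\end{example}

\begin{proposition}\label{prop:split}
If $L'_{\Diamond^\pm}$ is replaced by the split rules, then $S$ is unprovable.
Likewise, \I have no winning strategy from $S$ if \I must pick a conjunct
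immediately after \You choose a nominal at a diamond.
\end{proposition}
\begin{proof}
Let $s=\bO,i:\Diamond^+p$. In a derivation of $S$, or at any point of a run from
$S$ where \I am to select a state, $s$ is the only non-elementary state with
role $\bO$. New copies of it arise only by contraction or duplication. Call a
disjunctive state \emph{good} if it becomes refutable when every copy of $s$ is
replaced by $\bO,i:\neg[A]\neg p$. A model refutes the latter state iff $p$ is
true somewhere.

The state $S$ is good. Take two agents that are negatively related to each
other, with $p$ true only at the one not denoted by $i$. This model is
collectively connected.

Let $E\dv s$ be good, and let $j$ not occur in it. Then $E\dv\bO:R^+(i,j)$ is
good: let $j$ denote $\den(i)$ and use reflexivity. Also $E\dv\bO,j:p$ is good:
let $j$ denote an agent satisfying $p$. Thus both split rules lead from a good
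conclusion to a good premise. Every other applicable rule does so by the proof
of Proposition~\ref{prop:sound}, so $S$ has no derivation. In the game, \You
keep the state good by answering $s$ with a fresh nominal and following
Lemma~\ref{lem:keep} elsewhere. The elementary part of a good state is
refutable, so \I never win.
\end{proof}

In particular, $L'_{\Diamond^\pm}$ is not admissible in the system with only the
split rules, and the completeness claim of~\cite{FOPF24} has to be read with the
joint rule.

\section{Concluding Remarks}

The adequacy of the disjunctive game and the cut-free completeness of $\DS$
(with the joint diamond rule) are two readings of Lemma~\ref{lem:main}. In one,
the answers come from the other player. In the other, they are chosen so as to
preserve unprovability. Collective connectedness costs one more clash, one more
sentence in Lemma~\ref{lem:model}, and the axiom $cc$.

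Our proof of cut-admissibility is semantic. It gives no procedure for
transforming derivations and no bound on their size. We also leave open how the
argument should be adapted to the link-changing modalities
of~\cite{PSA21,FOPF24}, where different members of a disjunctive state may refer
to different networks.

\end{document}
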